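# A SHORT PROOF OF THE DIMENSION OF THE EQUITABLE COLORING POLYTOPE AND A CORRECTED CLIQUE FACET THEOREM

Claude

*Autonomous unpublished manuscript*

**Keywords:** equitable graph coloring, polytope dimension, clique inequalities, matchings.

**Abstract.** Méndez-Díaz, Nasini and Severín studied the polytope of equitable colorings whose classes are ordered by size. They stated its dimension and sufficient conditions for a clique inequality to define a facet.

We derive the dimension from a single exchange of two colors. The same exchange gives the exact dimension of the face defined by a clique inequality, for every color and every clique that has at least two vertices and is not the whole graph.

The facet theorem is false as originally stated, in two boundary cases. We give a counterexample for each and prove a corrected version, whose conditions are necessary as well as sufficient.

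## 1 Introduction

When conflicting tasks must be divided into groups of nearly equal size, the natural model is *equitable coloring*, introduced by Meyer (1973). Cutting plane methods for this problem rely on knowing which valid inequalities define facets of the associated polytope.

Throughout, $G=(V,E)$ is a simple graph with $V=N=\{1,\dots,n\}$, and $\overline G$ is its complement. A *$k$-eqcol* $c$ is a partition of $V$ into nonempty stable sets $C_1,\dots,C_k$ with
$$|C_1|\ge\dots\ge|C_k|\ge|C_1|-1 .$$
We write $c(v)=i$ when $v\in C_i$, and put $C_i=\varnothing$ for $i>k$. Let $\mathscr A$ be the set of $k$ for which a $k$-eqcol exists, and let $\chi_{eq}=\min\mathscr A$. Every bijection from $V$ to $N$ is an $n$-eqcol, so $n\in\mathscr A$.

The size of $C_i$ depends only on $k$ and $i$, and we denote it by $t_k^i$. With $p_k=n\bmod k$, the first $p_k$ classes have $\lfloor n/k\rfloor+1$ vertices and the other $k-p_k$ have $\lfloor n/k\rfloor$.

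We work with the model of Méndez-Díaz et al. (n.d.), a paper we refer to as MNS. Its binary variables $x_{vi}$ and $w_i$ record whether $c(v)=i$ and whether color $i$ is used. Its inequalities are $x_{ui}+x_{vi}\le w_i$ for $uv\in E$, $x_{vi}\le w_i$ for isolated $v$, and $w_{i+1}\le w_i$. Its equations are

$$\sum_{i\in N}x_{vi}=1,\qquad\forall\,v\in V,\tag{1}$$

$$\sum_{v\in V}x_{vi}=\sum_{k=2}^n(t_k^i-t_{k-1}^i)\,w_k,\qquad\forall\,i\in N\setminus\{1\}.\tag{2}$$

The right side of (2) telescopes to $t_k^i$ when $w$ consists of $k$ ones followed by zeros. Hence the binary solutions are exactly the eqcols. Their convex hull is the *equitable coloring polytope* $\mathcal{ECP}$.

For a clique $Q$ and a color $j$, let $\mathcal F_{Q,j}$ be the face defined by the *clique inequality*

$$\sum_{q\in Q}x_{qj}\le w_j.\tag{3}$$

MNS state two principal results, both without proof. The first, their Proposition 3, gives the dimension of $\mathcal{ECP}$ and a minimal equation system. The second, their Proposition 9, concerns a maximal clique $Q$ of $G\ne K_n$ with $|Q|\ge2$, and a color $j\le\lfloor n/2\rfloor$. It asserts that $\mathcal F_{Q,j}$ is a facet under the following two conditions.

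- **Condition 1.** Some $k$-eqcol has $C_j\cap Q\ne\varnothing$, for each $k$ in
$$K=\{k\in\mathscr A:\ |Q|\le p_k<j\le k\ \text{ or }\ j\le p_k<k-|Q|\}.$$
- **Condition 2.** Some $k\in\mathscr A$ satisfies $\lceil n/2\rceil\le k\le n-j$.

We prove the first result in full (Proposition 2). The second cannot be proved as it stands, since Examples 6 and 7 contradict it. Instead we compute the dimension of $\mathcal F_{Q,j}$ (Theorem 3) and determine exactly when the assertion holds (Corollary 5).

The closest written proofs we know concern a variant in which the classes are not ordered by size (Méndez-Díaz et al., 2014; announced in Méndez-Díaz et al., 2011). There the dimension comes from a list of six families of colorings, whose affine independence rests on a proposition of Méndez-Díaz and Zabala (2008). The clique facets are obtained by adapting two more propositions of that paper. Our argument needs no such list and uses no earlier result on coloring polytopes. Section 4 shows that it also covers this variant.

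Several ingredients are not new. Studying a face through the equations it satisfies is the standard indirect method (Nemhauser and Wolsey, 1988). The exchange in Lemma 1 is the classical argument for the dimension of the Birkhoff polytope, whose faces were studied by Brualdi and Gibson (1977). Swapping colors in colorings with $n$ or $n-1$ classes is also the basic tool of the coloring papers cited above, and Condition 2 already points to colorings with $|C_j|=2$. What we add is a normal form that reduces the problem to one column of coefficients, and a matching criterion that settles that column.

In the next section we describe the normal form.

## 2 Modelling affine functions on colorings

Let $\mathcal L$ be the vector space of affine functions of $(x,w)$, regarded as functions on the eqcols. By elementary linear algebra, $\dim\mathcal L=\dim\mathcal{ECP}+1$, and the codimension of a nonempty face equals the dimension of the subspace of $\mathcal L$ that vanishes on it.

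Put $w_{n+1}=0$ and $z_k=w_k-w_{k+1}$, so that $z_k$ is the indicator of the $k$-eqcols. Then $\mathcal L$ consists of the functions whose value at a $k$-eqcol $c$ is

$$f(c)=\sum_{v\in V}a_{v,c(v)}+b_k,\tag{4}$$

for some $a\in\mathbb R^{V\times N}$ and $b\in\mathbb R^{\mathscr A}$.

**Lemma 1.** *Fix a vertex $u$ and a color $\ell$. Each $f\in\mathcal L$ has a unique expression (4) in which row $u$ and column $\ell$ of $a$ are zero. In this* normal form,

$$a_{vi}=f(c)-f(c')\tag{5}$$

*whenever $c$ is an $n$-eqcol with $c(u)=\ell$ and $c(v)=i\ne\ell$, and $c'$ is obtained from $c$ by exchanging the colors of $u$ and $v$.*

*Proof.* Adding $\lambda$ to every entry of a row of $a$ increases the sum in (4) by $\lambda$. Doing so in column $i$ increases it by $\lambda t_k^i$. Either change can be compensated in $b$. We may therefore clear column $\ell$ by shifting rows, and then clear row $u$ by shifting the other columns. Now
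$$f(c)-f(c')=a_{u\ell}+a_{vi}-a_{ui}-a_{v\ell}=a_{vi}.$$
So $f$ determines $a$, and then (4) determines $b$. ∎

## 3 The equitable coloring polytope

The dimension follows by counting coefficients.

**Proposition 2.** *For every graph, $\dim\mathcal{ECP}=n^2-2n+|\mathscr A|$. A minimal equation system consists of (1), (2), $w_{\chi_{eq}}=1$, and $w_k=w_{k+1}$ for $k\in N\setminus\mathscr A$.*

*Proof.* A normal form has $(n-1)^2+|\mathscr A|$ free coefficients, so this is $\dim\mathcal L$.

The listed equations are valid, and their number is $3n-|\mathscr A|=n^2+n-\dim\mathcal{ECP}$. It remains to see that they are independent. The $x$-parts of (1) and (2) are the $n$ row sums and $n-1$ of the column sums, which are independent. The other equations involve only $w$. In the coordinates $z_1,\dots,z_n$ they read $z_k=0$ for $k\notin\mathscr A$ and $z_{\chi_{eq}}+\dots+z_n=1$, and only the last contains $z_n$. ∎

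We turn to the clique inequalities. A $k$-eqcol lies on $\mathcal F_{Q,j}$ exactly when $k<j$ or $C_j$ meets $Q$. We define

- $B$, the set of $k\in\mathscr A$ such that no $k$-eqcol lies on $\mathcal F_{Q,j}$;
- $U$, the set of $v\in V\setminus Q$ such that no matching of size $j$ in $\overline G$ contains an edge from $v$ to $Q$.

**Theorem 3.** *Let $Q$ be a clique with $2\le|Q|<n$, and let $j\in N$. Then*
$$\dim\mathcal{ECP}-\dim\mathcal F_{Q,j}=|B|+\min\{|U|+1,\ n-|Q|\}.$$
*In particular, if $|Q|\le n-2$, then (3) defines a facet if and only if $B=U=\varnothing$.*

*Proof.* Write $\mathcal F=\mathcal F_{Q,j}$. Choose a color $\ell\ne j$ and a vertex $u\notin Q$, taking $u\notin U$ if possible. We show that

$$s=w_j-\sum_{q\in Q}x_{qj},\qquad x_{vj}\ \ (v\in U\setminus\{u\}),\qquad z_k\ \ (k\in B)\tag{6}$$

form a basis of the functions in $\mathcal L$ that vanish on $\mathcal F$. By the choice of $u$, their number is the right side of the formula.

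The functions $s$ and $z_k$ in (6) vanish on $\mathcal F$ by definition. Suppose that an eqcol on $\mathcal F$ gives color $j$ to some $v\notin Q$. Then $C_j$ also contains some $q\in Q$, so each of $C_1,\dots,C_{j-1}$ has at least two vertices. One pair from each of these classes, together with $vq$, is a matching of size $j$ in $\overline G$. Thus $v\notin U$, and all the functions (6) vanish on $\mathcal F$.

They are already in normal form. Their matrices $a$ have disjoint supports, which are nonempty except for the $z_k$, whose vectors $b$ are distinct unit vectors. So they are independent by Lemma 1.

Now let $f$ vanish on $\mathcal F$, and write it in normal form.

*Step 1.* Let $v\ne u$ and $i\notin\{j,\ell\}$. Pick $q\in Q\setminus\{v\}$ and an $n$-eqcol that gives $u,v,q$ the colors $\ell,i,j$. It lies on $\mathcal F$ both before and after exchanging the colors of $u$ and $v$, so $a_{vi}=0$ by (5). Hence
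$$f(c)=\sum_{v\in C_j}a_{vj}+b_k .$$

*Step 2.* For $q\in Q$, an $n$-eqcol with $C_j=\{q\}$ gives $a_{qj}=-b_n$. After adding a multiple of $s$ to $f$, we may assume that $a_{qj}=0$ for all $q\in Q$.

*Step 3.* Let $v\notin Q\cup U$, and take a matching of size $j$ in $\overline G$ that contains an edge $vq$ with $q\in Q$. Use its edges as $C_1,\dots,C_j$, with $C_j=\{v,q\}$, and the remaining vertices as singleton classes. This is an $(n-j)$-eqcol on $\mathcal F$, so $a_{vj}=-b_{n-j}$. If there are any such vertices $v$, then $u$ is one of them, and $a_{uj}=0$. Hence $a_{vj}=0$ for all $v\notin Q\cup U$.

*Step 4.* After subtracting multiples of the $x_{vj}$ in (6), we are left with $f=\sum_k b_kz_k$. For each $k\in\mathscr A\setminus B$, some $k$-eqcol lies on $\mathcal F$, and so $b_k=0$. Thus $f$ is in the span of (6). ∎

Since $n\notin B$, we have $|B|\le|\mathscr A|-1$. This gives Corollary 10 of MNS.

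**Corollary 4.** *Under the hypotheses of Theorem 3, $\dim\mathcal F_{Q,j}\ge\dim\mathcal{ECP}-(n+|\mathscr A|-|Q|-1)$.*

Next we compare Theorem 3 with Conditions 1 and 2. Let $\nu$ be the maximum size of a matching in $\overline G$. For $\lceil n/2\rceil\le k\le n$, a $k$-eqcol consists of a matching of size $n-k$ in $\overline G$ together with singletons. So Condition 2 says precisely that $j\le\nu$. Let
$$K^*=\{k\in\mathscr A:\ |Q|\le p_k<j\le k\ \text{ or }\ j\le p_k\le k-|Q|\},$$
which differs from $K$ only in that the last inequality is not strict.

**Corollary 5.** *Let $Q$ be a maximal clique with $2\le|Q|<n$, and let $j$ satisfy Condition 2. Then (3) defines a facet of $\mathcal{ECP}$ if and only if both of the following hold:*

*(a) for each $k\in K^*$, some $k$-eqcol has $C_j\cap Q\neq\varnothing$;*

*(b) either $j<\nu$, or each $v\notin Q$ is joined to $Q$ by an edge of some maximum matching of $\overline G$.*

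*In particular, Proposition 9 of MNS becomes true when $K$ is replaced by $K^*$ in Condition 1 and $n-j$ is replaced by $n-j-1$ in Condition 2.*

*Proof.* If $|Q|=n-1$, every edge of $\overline G$ joins the remaining vertex to $Q$, so $j\le\nu$ forces $U=\varnothing$. Thus, in all cases, Theorem 3 shows that (3) defines a facet exactly when $B=U=\varnothing$.

Take a $k$-eqcol with $k\ge j$ and $k\notin K^*$. The number of its classes whose size differs from $|C_j|$ is $p_k$ if $p_k<j$, and $k-p_k$ otherwise. Since $k\notin K^*$, this number is less than $|Q|$. But $Q$ meets $|Q|$ classes, so one of them has size $|C_j|$ and can be renamed $C_j$. Hence $B\subseteq K^*$, and (a) is equivalent to $B=\varnothing$.

If $j=\nu$, then (b) is the statement $U=\varnothing$. Let $j<\nu$ and $v\notin Q$. By maximality, $v$ has a non-neighbor $q\in Q$. A matching of size $j+1$ in $\overline G$ has at least $j-1$ edges that avoid $v$ and $q$. Adding $vq$ to $j-1$ of them shows that $v\notin U$. So (b) is equivalent to $U=\varnothing$.

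Finally, the amended Condition 2 says that $j<\nu$. ∎

The next two examples satisfy all the hypotheses of Proposition 9 of MNS, and show that neither amendment suffices alone. Each is checked without Theorem 3, using the fact that a facet is not strictly contained in another proper face.

**Example 6.** Let $\overline G$ be the path $1,2,3,4,5,6$, and let $Q=\{2,5\}$ and $j=3$. Then $Q$ is a maximal clique, $\mathscr A=\{3,4,5,6\}$ and $K=K^*=\{4\}$. The 4-eqcol $(\{3,4\},\{5,6\},\{2\},\{1\})$ gives Condition 1, and $3\in\mathscr A$ gives Condition 2.

For $k\ge4$, the class $C_3$ is a singleton. For $k=3$, it is one of $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. So vertex 3 never shares color 3 with a vertex of $Q$, and $\mathcal F_{Q,3}$ lies in the proper face $x_{33}=0$. That face also contains the 6-eqcols with $C_3=\{1\}$, which are not on $\mathcal F_{Q,3}$. Hence $\mathcal F_{Q,3}$ is not a facet. Here $j=\nu$ and $U=\{3,4\}$.

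**Example 7.** Let $\overline G$ consist of a complete graph on $\{1,2,3,4\}$ and the two edges $\{4,5\}$ and $\{6,7\}$. Let $Q=\{4,6\}$ and $j=1$. Then $Q$ is a maximal clique, $\mathscr A=\{3,\dots,7\}$ and $K=\{5,6\}$. For both $k\in K$ there is a $k$-eqcol with $C_1=\{4,5\}$, so Condition 1 holds. Condition 2 holds even in its amended form, since $j<\nu=3$.

A 3-eqcol has classes of sizes $3,2,2$. The only non-neighbor of 5 is 4, and the only non-neighbor of 6 is 7, so $C_1=\{1,2,3\}$ misses $Q$. Thus $\mathcal F_{Q,1}$ lies in the proper face $w_3=w_4$. That face contains every 7-eqcol, whereas $\mathcal F_{Q,1}$ does not. Hence $\mathcal F_{Q,1}$ is not a facet. Here $3\in K^*\setminus K$ and $B=\{3\}$.

## 4 The unordered model and conclusions

In this section the classes of a $k$-eqcol may be numbered $1,\dots,k$ in any order, and $\mathcal{ECP}'$ denotes the resulting polytope. The same method gives the dimension in Theorem 4 of Méndez-Díaz et al. (2014), written here in terms of $\mathscr A$, and their Theorem 10.

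**Proposition 8.** *Let $G\ne K_n$. Then $\dim\mathcal{ECP}'=n^2-n-2+|\mathscr A|$. If $Q$ is a maximal clique with $|Q|\ge2$ and $j\le n-1$, then (3) defines a facet of $\mathcal{ECP}'$.*

*Proof.* Fix a vertex $u$ and a color $\ell<n$. Column shifts can no longer be absorbed in $b$, so the normal form gains a term $\sum_i d_i|C_i|$. Since $\sum_i|C_i|=n$ and $|C_n|=w_n$, we may take $d_\ell=d_n=0$.

Formula (5) still determines $a$. At an $(n-1)$-eqcol whose two-vertex class is $C_i$, the new term equals $D+d_i$, where $D=\sum_h d_h$. Every $i<n$ occurs, so $f$ determines $d_i-d_\ell=d_i$, and then $b$. Hence $\dim\mathcal L=(n-1)^2+(n-2)+|\mathscr A|$, which gives the dimension.

For the facet, choose $u\notin Q$ and $\ell\notin\{j,n\}$, and let $f$ vanish on the face. The new term is constant on $n$-eqcols, so Steps 1 and 2 still apply. After adding a multiple of $s$, the matrix $a$ is supported on $(V\setminus Q)\times\{j\}$. Put $\beta=D+b_{n-1}$ and evaluate $f$ at two kinds of $(n-1)$-eqcols.

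- For $i\notin\{j,n\}$, let $C_i$ be a nonadjacent pair and let $C_j$ consist of a vertex of $Q$ outside that pair. Then $\beta+d_i=0$. Taking $i=\ell$ gives $\beta=0$, so all these $d_i$ vanish.
- For $v\notin Q$, let $C_j$ consist of $v$ and a non-neighbor of $v$ in $Q$. Then $d_j+a_{vj}=0$. Taking $v=u$ gives $d_j=0$, so $a=0$.

After renaming colors, every $k\in\mathscr A$ occurs on the face, so $b=0$. Thus only multiples of $s$ vanish on the face. Finally, $s\ne0$, since $s=1$ when $C_j=\{u\}$. ∎

In both models, exchanging two colors leaves only column $j$ of $a$ to examine, and colorings with classes of size at most two settle that column. Ordering the classes by size introduces exactly two obstructions for cliques with $2\le|Q|\le n-2$: a number of colors that never occurs on the face, and a vertex outside $Q$ that never receives color $j$ on it. The second is detected by matchings in $\overline G$.

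## References

Brualdi, R. A. and Gibson, P. M.: 1977, Convex polyhedra of doubly stochastic matrices. I. Applications of the permanent function, *J. Combin. Theory Ser. A* **22**, 194–230.

Méndez-Díaz, I., Nasini, G. and Severín, D.: n.d., A polyhedral approach for the graph equitable coloring problem. Cited as MNS.

Méndez-Díaz, I., Nasini, G. and Severín, D.: 2011, Polyhedral results for the equitable coloring problem, arXiv:1106.3349.

Méndez-Díaz, I., Nasini, G. and Severín, D.: 2014, A polyhedral approach for the equitable coloring problem, *Discrete Appl. Math.* **164**, 413–426. Theorem numbers refer to arXiv:1106.3348.

Méndez-Díaz, I. and Zabala, P.: 2008, A cutting plane algorithm for graph coloring, *Discrete Appl. Math.* **156**, 159–179.

Meyer, W.: 1973, Equitable coloring, *Amer. Math. Monthly* **80**, 920–922.

Nemhauser, G. L. and Wolsey, L. A.: 1988, *Integer and Combinatorial Optimization*, Wiley, New York.
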